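\documentclass[a4paper]{article}

\usepackage{fullpage}
\usepackage[UKenglish]{babel}
\usepackage{amssymb,amsmath,amsthm,mathtools,bm,enumitem}
\usepackage{natbib}
\usepackage{hyperref}
\usepackage[capitalize]{cleveref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{observation}{Observation}
\theoremstyle{definition}
\newtheorem{example}{Example}
\crefname{observation}{Observation}{Observations}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ab}{\bm{a}}
\newcommand{\cb}{\bm{c}}
\newcommand{\eb}{\bm{e}}
\newcommand{\pb}{\bm{p}}
\newcommand{\rb}{\bm{r}}
\newcommand{\ssb}{\bm{s}}
\newcommand{\vb}{\bm{v}}
\newcommand{\xb}{\bm{x}}
\newcommand{\yb}{\bm{y}}
\newcommand{\zb}{\bm{z}}

\begin{document}

\title{Strategic Bidding in the Arctic Product-Mix Auction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
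Uniform-price auctions can have Nash equilibria with prices close to zero, however many bidders compete. We ask whether the Arctic product-mix auction shares this defect, and give tight bounds on its pure Nash equilibria under complete information, for any number of goods and any separable convex piecewise-linear costs. If $k\geq2$ bidders have the same linear values and the same budget, each obtains at least $(k-1)/(k+1)$ of the best bang per buck on offer. If bidders have linear values and unlimited budgets, the worst-case efficiency, counting unsold units at cost, is exactly $1-1/e$. The cost-removal reduction of Baldwin, Klemperer and Lock preserves competitive equilibria, but not Nash equilibria: letting bidders bid directly in the reduced auction raises the worst-case efficiency to exactly $3/4$. With unlimited budgets, this last guarantee holds for all concave valuations.
\end{abstract}

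\section{Introduction}

The Arctic product-mix auction was designed for Iceland's government, which wanted to offer the holders of blocked accounts a choice among several financial assets \citep{Klemperer2018}. Like the Bank of England's standard product-mix auction, it sets one price for each good by finding a competitive equilibrium of the submitted bids. Computing that equilibrium is now well understood \citep{GTV2026,GLV2026}. In particular, \citet{BKL2026} show that the auctioneer's costs can be removed, by treating each step of a marginal-cost curve as a separate ``variety'' and entering a ``buyback'' bid for it on the auctioneer's behalf.

This work takes the bids as given. But uniform pricing has a well-known weakness when bidders are strategic \citep{Wilson1979,BackZender1993}. Suppose that $k\geq2$ bidders value a single good at $1$ per unit. In a standard product-mix auction, each can bid for $1/k$ of the supply at price $1$, and for the rest at a tiny price $\delta$. The lowest clearing price is then $\delta$, and no one can win more without driving the price up to $1$. So this is a Nash equilibrium, for every $k$.\footnote{Proposed remedies include changing the rationing rule and making supply respond to the bids; see \citet{McAdams2002} and \citet{LiCalziPavan2005}.}

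An Arctic bid cannot express this strategy, because it names a sum of \textit{money} rather than a quantity. If the price of a single good rises by one per cent, every rival bid must release about one per cent of its allocation, or more. With several goods, however, rivals who are pushed out of one good may move to another that the bidder is also buying. Unfilled bids and the steps of the supply curves make her payments non-convex. And a bidder whose budget is exhausted can buy more of one good only by giving up another. How much competition does the Arctic language enforce? And is the auction with costs still equivalent to its cost-free reduction once bidders are strategic? We answer both questions for pure-strategy equilibria with complete information. We do not restrict overbidding or the breaking of ties.

Our first result is that a few identical bidders make \textit{every} equilibrium nearly competitive for them (\cref{thm:twins}). If $k\geq2$ bidders have the same linear values and the same budget, each of them puts all of that budget to uses whose ``bang per buck'' is at least $(k-1)/(k+1)$ times the best available at the auction's prices. The constant is best possible, and does not depend on the number of goods, the costs, or the other bidders.

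We also bound the loss of revenue. For arbitrary bidders with linear values and unlimited budgets, revenue is at least $1-1/k$ times what the units sold would fetch at their $k$-th highest values (\cref{thm:revenue}). Without costs, the auction therefore raises at least half the Vickrey revenue. Budgets slow the convergence. In an auction without costs and with $k$ copies of each linear bidder, the worst-case proportional gap between strategic and truthful revenue has order $1/\sqrt{k}$ rather than $1/k$ (\cref{prop:distance,ex:chain}).

Our second main result is that cost removal is \textit{not} strategically neutral. We measure welfare as the value of the units sold plus the cost saved on those unsold. For bidders with linear values and unlimited budgets, the auction with costs always achieves a fraction $1-1/e$ of the maximum welfare (\cref{thm:costs}). If the auctioneer instead runs the reduced auction, and lets bidders bid for the varieties separately, the guarantee rises to $3/4$. This guarantee extends to all concave valuations, including those with complementarities (\cref{thm:varieties}). Both constants are tight. So the reduction, introduced as a computational device, also defines an auction with better worst-case efficiency.

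The closest earlier results concern the proportional mechanism \citep{ShapleyShubik1977,Kelly1997}, in which each bidder commits a fixed sum to each good. This is the Arctic auction without limit prices or substitution between goods. \citet{JT2004} prove that its worst-case efficiency with fixed supplies is $3/4$. We show that the same constant survives the Arctic auction's much larger set of equilibria.\footnote{\citet{JMT2005} treat elastic supply when \textit{marginal} cost is convex and starts at zero, which excludes stepped supply curves. The one-good intuition above also has a counterpart in \citet{DelgadoMoreno2004}: requiring oligopolists' supply functions to be non-decreasing confines the price between its competitive and Cournot levels.} \citet{FLS2024} study advertisers who choose the constraints of an autobidder in a first-price pacing market, whose equilibrium is that of an Arctic auction without costs \citep{Conitzer2022}. They show that pure equilibria achieve half the optimal liquid welfare, and that this is tight. In our terms, each of their players controls the budget and scale of a single bid. For Fisher markets, where money has no outside value, \citet{ColeTao2016} prove convergence to efficiency with a bound that depends on the number of goods. For Walrasian mechanisms with quantity bids, the guarantees of \citet{BLNP2014} restrict overbidding, and those of \citet{ColeTao2016} need uncertain supply.

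All our guarantees rest on one property of Arctic demand: rivals' spending cannot increase on the goods whose prices have risen by the largest factors. So a bidder who raises prices in the same order as her profit margins does at least as well as if her rivals' spending were frozen. For concave valuations we use a local form of this property. After a small deviation, the goods whose prices rise form pools, and rivals' spending on each pool is exactly unchanged.

\Cref{sec:model} describes the auction and the game, and \cref{sec:deviations} shows what a deviating bidder can achieve. \Cref{sec:prices} bounds underpricing. \Cref{sec:costs,sec:varieties} determine the worst-case efficiency before and after cost removal.

\section{The Arctic Product-Mix Auction}
\label{sec:model}

There are $n$ divisible goods, $[n]\coloneqq\{1,\dots,n\}$. A \textit{bid} $(\beta;\rb)$ has a budget $\beta>0$ and non-zero values $\rb\in\R^n_{\geq0}$; it \textit{bids on} good $i$ if $r_i>0$. We treat keeping money as option $0$, with $r_0=p_0=1$. At prices $\pb>\bm0$, the bid divides its budget in any way among its \textit{best options}: those $i\in\{0,\dots,n\}$ that maximise the bang per buck $r_i/p_i$. We write $\eb^i$ for the $i$-th unit vector.

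The auctioneer's cost is $C(\yb)=\sum_iC_i(y_i)$, with $C(\bm0)=0$. The marginal-cost curve of good $i$ has finitely many steps, with widths $s_{il}>0$ and heights $0\leq c_{i1}<c_{i2}<\cdots$, and at most $s_i\coloneqq\sum_ls_{il}$ can be sold. The auction is \textit{without costs} if every good has a single step, of height $0$. At price $\pi$, the profit-maximising quantities of good $i$ form the interval $[Y_i^-(\pi),Y_i^+(\pi)]$ and earn profit $\Pi_i(\pi)$, where
\[
Y_i^-(\pi)\coloneqq\sum_{l:\,c_{il}<\pi}s_{il},\qquad
Y_i^+(\pi)\coloneqq\sum_{l:\,c_{il}\leq\pi}s_{il},\qquad
\Pi_i(\pi)=\int_0^\pi Y_i^+.
\]
Note that $Y_i^+(\pi)\leq Y_i^-(\pi')$ whenever $\pi<\pi'$.

In a \textit{competitive equilibrium}, prices are positive, each bid receives a bundle it demands, and the total $\yb$ of these bundles maximises profit. Raising the price of an unsold good to $c_{i1}$ preserves equilibrium, so, like \citet{GLV2026}, we always take $p_i\geq c_{i1}$.

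We use one result of \citet[Corollary~1]{BKL2026}: a competitive equilibrium exists whenever every good is bid on. A good with $c_{i1}>0$ that attracts no bids can be left unsold. So an equilibrium exists whenever every good with $c_{i1}=0$ is bid on. We call such bids \textit{admissible}, and consider only admissible bids; this excludes only the profiles at which some price would have to be zero.

\subsection{The Bidding Game}

Bidder $j\in[N]$ has a true budget $B^j\in(0,\infty]$ and a concave non-decreasing valuation $V^j:\R^n_{\geq0}\to\R$ with $V^j(\bm0)=0$. She may submit any finite list of bids. If they win $\xb^j$ in total at prices $\pb$, her payoff is $V^j(\xb^j)-\pb\cdot\xb^j$ when $\pb\cdot\xb^j\leq B^j$, and $-\infty$ otherwise. She is \textit{linear} if $V^j(\xb)=\vb^j\cdot\xb$. A linear bidder's \textit{truthful} bid is $(B^j;\vb^j)$, with an unlimited budget represented by any number larger than $\vb^j\cdot\ssb$.

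A competitive equilibrium $(\pb,\xb)$ of some admissible bids is a \textit{Nash outcome} if no bidder can change her list, keeping the bids admissible, so that she is strictly better off in every resulting competitive equilibrium. This covers the pure Nash equilibria under every tie-breaking rule. No bidder exceeds her budget in a Nash outcome, since she could instead place one small bid on all goods.

The \textit{welfare} of an allocation $\xb$ with total $\yb\leq\ssb$ is
\[
W(\xb)\coloneqq\sum_jV^j(\xb^j)+C(\ssb)-C(\yb).
\]
Thus unsold units are valued at cost, just as buyback bids value them.

\section{Reducing Deviations to Prices and Bundles}
\label{sec:deviations}

It is easier to describe a deviation by its result than by the bids that produce it. Fix one bidder, drop her index, and call all other bids \textit{rival bids}. A pair $(\pb,\xb)$, with $\xb\geq\bm0$, $\pb>\bm0$ and $p_i\geq c_{i1}$ for all $i$, is \textit{available} to her if the rival bids can be given demanded bundles which, together with $\xb$, sum to a profit-maximising supply $\yb$. We fix such bundles, and write $a_i\coloneqq p_ix_i$ for her spending on good $i$ and $b_i\coloneqq p_i(y_i-x_i)$ for the rivals' spending. For a set $S$ of goods, $a(S)\coloneqq\sum_{i\in S}a_i$, and similarly for $b$.

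Every deviation results in an available pair. Since demand and supply are convex-valued and have closed graphs, the bundles available at given prices form a convex set, and a limit of available pairs is available if its prices are positive.

\subsection{Properties of Available Pairs}

Our basic comparison adapts an argument in \citet[Proposition~1]{BKL2026}.

\begin{lemma}
\label{lem:compare}
Let $(\pb,\xb)$ and $(\pb',\xb')$ be available, let $t>1$, and let $H\coloneqq\{i\in[n]\mid p'_i\geq tp_i\}$.
\begin{enumerate}[label=(\roman*)]
\item A rival bid that spends on $H$ at $\pb'$ has all its best options at $\pb$ in $H$. Hence $b'(H)\leq b(H)$.
\item We have $p'_iy'_i>p_iy_i$ for all $i\in H$. Hence $a'(H)>a(H)$ if $H\neq\emptyset$.
\end{enumerate}
In particular, $\ab'\leq\ab$ implies $\pb'\leq\pb$.
\end{lemma}
\begin{proof}
Suppose a bid spends on $i\in H$ at $\pb'$, so $r_i>0$. For every option $h\notin H$ with $r_h>0$, including money,
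\[
\frac{r_i}{p_i}\geq t\,\frac{r_i}{p'_i}\geq t\,\frac{r_h}{p'_h}>\frac{r_h}{p_h}.
\]
So at $\pb$ this bid spends its whole budget on $H$, which proves (i). For $i\in H$ we have $y'_i\geq Y_i^+(p_i)\geq\max\{y_i,s_{i1}\}$, so $p'_iy'_i>p_iy_i$. Summing over $H$ and using (i) gives (ii).
\end{proof}

\begin{lemma}
\label{lem:implement}
\begin{enumerate}[label=(\roman*)]
\item If $(\pb,\xb)$ is available, and $\ab'$ satisfies $\bm0\leq\ab'\leq\ab$ and has the same support as $\ab$, then some available pair has spending $\ab'$ and prices at most $\pb$.
\item A competitive equilibrium is a Nash outcome if and only if no bidder strictly prefers a pair available to her.
\end{enumerate}
\end{lemma}
\begin{proof}
Let the bidder submit $(a'_i;2p_i\eb^i)$ for each $i$ in the support. The bids are admissible: a good with $c_{i1}=0$ is sold at $\pb$, either to her or to a rival bid that bids on it. In any resulting equilibrium she spends at most $\ab'\leq\ab$, so prices are at most $\pb$ by \cref{lem:compare}. Her bids are therefore spent in full, proving (i).

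If $\ab'=\ab$, then \cref{lem:compare} also gives the reverse inequality between the prices, so she obtains exactly $(\pb,\xb)$. She can thus secure any available pair, however ties are broken. This proves (ii).
\end{proof}

The budgets of these bids sum to the bidder's payment. So our guarantees remain valid if the rules forbid her to submit bids totalling more than her true budget.

The next lemma describes what she can obtain by putting floors under prices.

\begin{lemma}
\label{lem:floors}
Let $(\pb,\xb)$ be available, let $F\neq\emptyset$ be a set of goods containing the support of $\xb$, and let $q_i>p_i$ for $i\in F$. There is an available pair $(\pb',\xb')$ such that
\begin{enumerate}[label=(\roman*)]
\item $x'_i>0$ only if $i\in F$ and $p'_i=q_i$;
\item $\pb\leq\pb'\leq(\max_{i\in F}q_i/p_i)\,\pb$;
\item $a'(T)\geq\sum_{i\in T}\bigl(q_iY_i^-(q_i)-b_i\bigr)$ for every set of the form $T=\{i\in F\mid q_i\geq tp_i\}$.
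\end{enumerate}
\end{lemma}
\begin{proof}
Let the bidder submit $(2q_is_i;q_i\eb^i)$ for each $i\in F$. The bids are admissible as before; take any resulting equilibrium. For $i\in F$ we have $p'_i\geq q_i$, since otherwise her bid demands more than $s_i$. This gives (i).

The goods with $p_i>p'_i$ lie outside $F$, so she spends nothing on them at $\pb$. The goods whose prices exceed the upper bound in (ii) attract none of her spending at $\pb'$. By \cref{lem:compare}(ii), applied once in each direction, both sets are empty.

For (iii) we may take $t>1$. Let $H\coloneqq\{i\mid p'_i\geq tp_i\}$. Then $T\subseteq H$, and $a'(T)=a'(H)$ by (i). By \cref{lem:compare}, $a'(H)\geq\sum_{i\in H}(p'_iy'_i-b_i)$, and every summand is positive. Discard the summands outside $T$, and use $p'_iy'_i\geq q_iY_i^-(q_i)$ in the rest.
\end{proof}

\subsection{Constructing Nash Outcomes}

\begin{lemma}
\label{lem:construct}
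Consider an auction without costs with $N\geq2$. Let $\pb>\bm0$, and let $\xb$ allocate the whole supply within the bidders' budgets. Suppose each bidder $j$ has a number $\gamma^j\geq1$, equal to $1$ unless $\pb\cdot\xb^j=B^j$, and a vector $\bm\mu^j$ such that
\[
p_i\leq\mu^j_i\leq\frac{p_is_i}{s_i-x^j_i}\quad(i\in[n]),
\qquad
V^j(\zb)\leq V^j(\xb^j)+\gamma^j\bm\mu^j\cdot(\zb-\xb^j)\quad(\zb\geq\bm0),
\]
where division by zero gives $\infty$. Then $(\pb,\xb)$ is a Nash outcome.
\end{lemma}
\begin{proof}
Choose $M$ larger than every $\mu_i^j$. For each good $i$, bidder $j$ submits $(2p_is_i;p_i\eb^i)$ and, if $x_i^j>0$, also $(p_ix_i^j;M\eb^i)$. Then $(\pb,\xb)$ is a competitive equilibrium in which the bids of the first kind are unfilled.

Fix a bidder and a pair $(\pb',\xb')$ available to her. Her rivals' bids of the first kind force $\pb'\geq\pb$. We claim that $a'_i-a_i\geq\mu_i(x'_i-x_i)$ for each $i$. This is immediate if $x'_i\leq x_i$, and also if $x'_i>x_i$ and $p'_i\geq M$. In the remaining case, her rivals' bids of the second kind give $p'_i(s_i-x'_i)\geq p_i(s_i-x_i)>0$, so
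\[
a'_i-a_i\geq\frac{p_is_i}{s_i-x'_i}\,(x'_i-x_i)\geq\mu_i(x'_i-x_i).
\]
Her gain is therefore at most $(\gamma-1)(\pb'\cdot\xb'-\pb\cdot\xb)$, which is not positive if she stays within her budget.
\end{proof}

The same bids show that, if $N\geq2$, any competitive equilibrium for the bidders' true preferences is a Nash outcome, with or without costs: no deviation can lower a price. Our concern is with all the other Nash outcomes.

\section{Bounding Underpricing}
\label{sec:prices}

We first show that a linear bidder tolerates a large gap between her values and the prices only if she already accounts for much of the spending on the goods concerned. The bounds follow because not all bidders can do so at once.

\subsection{Properties of a Best Response}

Fix a Nash outcome and a linear bidder, who receives $\xb$ at prices $\pb$. Let $\lambda_i\coloneqq v_i/p_i$ and $\lambda_0\coloneqq1$ be her true bang per buck. She \textit{uses} good $i$ if $x_i>0$, and uses money if $\pb\cdot\xb<B$. Let $m$ be the smallest $\lambda_i$ among the options she uses, and let
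\[
F\coloneqq\{i\in[n]\mid\lambda_i\geq m\},\qquad G\coloneqq\{i\in[n]\mid\lambda_i>m\}.
\]
A \textit{top set} has the form $\{i\in F\mid\lambda_i\geq t\}$. Any non-negative, non-decreasing function of $\lambda_i$ on $F$ is a non-negative combination of the indicators of top sets. So an inequality between sums over every top set remains true for sums weighted by such a function. We call these \textit{monotone weights}.

\begin{observation}
\label{obs:m}
We have $m\geq1$ and $a(G)<B$. If $m>1$, then $\pb\cdot\xb=B$.
\end{observation}
\begin{proof}
Her payoff is $\sum_i(\lambda_i-1)a_i$. If she used a good with $\lambda_i<1$, halving her spending on it would raise no price, by \cref{lem:implement}(i), and so would increase her payoff. The other claims follow from the definition of $m$.
\end{proof}

Although her problem need not be convex, $m$ acts as her marginal value of money.

\begin{lemma}
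\label{lem:multiplier}
If $(\pb',\xb')$ is available, with $\pb'\geq\pb$, $\pb'\cdot\xb'\geq\pb\cdot\xb$ and $a'(G)<B$, then
\[
\sum_{i\in[n]}\Bigl(\frac{v_i}{p'_i}-m\Bigr)a'_i\leq\sum_{i\in G}(\lambda_i-m)a_i.
\]
\end{lemma}
\begin{proof}
If $\pb'\cdot\xb'>B$, use \cref{lem:implement}(i) to multiply her spending outside $G$ by the factor in $(0,1)$ that makes her total spending $B$. The left side does not fall, because $v_i/p'_i\leq m$ outside $G$ and no price rises. So it suffices to treat available pairs with $\pb\cdot\xb\leq\pb'\cdot\xb'\leq B$. For these, \cref{obs:m} gives $(m-1)(\pb'\cdot\xb'-\pb\cdot\xb)=0$. The claimed inequality then says precisely that she does not prefer $(\pb',\xb')$.
\end{proof}

\begin{lemma}
\label{lem:markup}
Every good in $G$ is sold in positive quantity, and every top set $S\subseteq G$ satisfies
\[
\sum_{i\in S}(\lambda_i-m)b_i\leq m\,a(S).
\]
\end{lemma}
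\begin{proof}
Assume $G\neq\emptyset$ and fix $S$. For $\varepsilon>0$ and $i\in F$, let $\rho_i\coloneqq1+\varepsilon\mathbf 1_{i\in S}+\varepsilon^2\lambda_i$. Apply \cref{lem:floors} with $q_i=\rho_ip_i$ to obtain $(\pb^\varepsilon,\xb^\varepsilon)$. Then $\pb^\varepsilon\geq\pb$, and $\pb^\varepsilon\to\pb$ as $\varepsilon\to0$. Since $\rho_i$ is a strictly increasing function of $\lambda_i$, and $Y_i^-(q_i)\geq y_i$, every top set $T$ satisfies
\begin{equation}
\label{eq:top}
a^\varepsilon(T)\geq\sum_{i\in T}\bigl(a_i+(\rho_i-1)(a_i+b_i)\bigr)\geq a(T).
\end{equation}
Taking $T=F$ shows that her total spending does not fall.

We claim that $a^\varepsilon(G)\to a(G)$. Otherwise some subsequence converges to an available pair $(\pb,\xb^0)$, with $\xb^0$ supported on $F$, such that $a^0(T)\geq a(T)$ for all top sets $T$ and $a^0(G)>a(G)$. When the monotone weights $\lambda_i-m$ are decomposed into indicators, $G$ has a positive coefficient. So $\sum_i(\lambda_i-m)(a^0_i-a_i)>0$. For small $\eta>0$, the available pair $(\pb,\xb+\eta(\xb^0-\xb))$ spends less than $B$ on $G$, and therefore contradicts \cref{lem:multiplier}. This proves the claim.

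If some $i\in G$ were unsold, \cref{lem:floors}(iii) would give $a^\varepsilon(G)\geq a(G)+p_is_{i1}$, contrary to the claim. So every good in $G$ is sold.

The claim also allows us to apply \cref{lem:multiplier} to $(\pb^\varepsilon,\xb^\varepsilon)$ for small $\varepsilon$:
\[
\sum_{i\in F}\Bigl(\frac{\lambda_i}{\rho_i}-m\Bigr)a_i^\varepsilon\leq\sum_{i\in G}(\lambda_i-m)a_i.
\]
The terms with $i\in F\setminus G$ are $O(\varepsilon^2)$. On $G$, the coefficients are positive monotone weights once $\varepsilon$ is small. So by \eqref{eq:top} the left side is at least
\[
\sum_{i\in G}\Bigl(\frac{\lambda_i}{\rho_i}-m\Bigr)\bigl(a_i+(\rho_i-1)(a_i+b_i)\bigr)+O(\varepsilon^2)
=\sum_{i\in G}(\lambda_i-m)a_i+\varepsilon\sum_{i\in S}\bigl((\lambda_i-m)b_i-ma_i\bigr)+O(\varepsilon^2).
\]
Hence the coefficient of $\varepsilon$ is not positive.
\end{proof}

\subsection{Competition between Bidders}

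\begin{theorem}
\label{thm:twins}
In an Arctic auction with or without costs, suppose that $k\geq2$ of the bidders are linear, with the same values $\vb$ and the same budget $B$. In every Nash outcome, every option $h$ that any of them uses satisfies
\[
\lambda_h\geq\frac{k-1}{k+1}\,\max_{0\leq i\leq n}\lambda_i.
\]
If $B=\infty$, then $p_i\geq(1-1/k)v_i$ for every good $i$.
\end{theorem}
\begin{proof}
Number these bidders $1,\dots,k$. They share the same $\lambda_i$, but may have different minima $m_1,\dots,m_k$. Let $\bar\lambda\coloneqq\max_{0\leq i\leq n}\lambda_i$. We first show that
\begin{equation}
\label{eq:sum}
(k-1)\bar\lambda\leq m_1+\dots+m_k.
\end{equation}
This is clear if every $m_j=\bar\lambda$. Otherwise $\bar\lambda>m_j\geq1$ for some $j$. The set $S$ of goods with $\lambda_i=\bar\lambda$ is then non-empty, and the total spending $w$ on $S$ is positive by \cref{lem:markup}. For each $j$ with $m_j<\bar\lambda$, the same lemma gives $(\bar\lambda-m_j)(w-a^j(S))\leq m_ja^j(S)$, that is,
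\[
(\bar\lambda-m_j)\,w\leq\bar\lambda\,a^j(S).
\]
This also holds when $m_j=\bar\lambda$. Summing over $j$ and using $\sum_ja^j(S)\leq w$ yields \eqref{eq:sum}.

If $B=\infty$, every $m_j$ equals $1$, so \eqref{eq:sum} proves both claims. Suppose then that $B$ is finite, and fix $j$. Any of the $k$ bidders $j'$ with $m_{j'}>m_j$ spends all of $B$, by \cref{obs:m}, and spends it on goods with $\lambda_i\geq m_{j'}$. This is part of the rival spending that $j$ faces on her set $G$. So \cref{lem:markup} gives
\[
B\sum_{j'=1}^k(m_{j'}-m_j)^+\leq\sum_{i\in G}(\lambda_i-m_j)b_i\leq m_jB.
\]
Hence $m_1+\dots+m_k\leq(k+1)m_j$. Together with \eqref{eq:sum}, this proves the theorem.
\end{proof}

Without budget constraints we can dispense with symmetry. Let $v_i^{(k)}$ be the $k$-th highest of the bidders' values for good $i$.

\begin{theorem}
\label{thm:revenue}
Suppose all bidders are linear and have unlimited budgets. With or without costs, every Nash outcome satisfies
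\[
\pb\cdot\yb\geq\Bigl(1-\frac1k\Bigr)\sum_{i\in[n]}v_i^{(k)}y_i\qquad(k=2,\dots,N).
\]
In particular, an auction without costs raises at least half the Vickrey revenue $\sum_iv_i^{(2)}s_i$.
\end{theorem}
\begin{proof}
Each bidder has $m=1$, so \cref{lem:markup} with $S=G$ reads $\sum_i(v_i^j-p_i)^+(y_i-x_i^j)\leq\pb\cdot\xb^j$. Sum over $j$, keeping on the left only the $k$ bidders with the highest values for each good. Their quantities $y_i-x_i^j$ total at least $(k-1)y_i$. So $(k-1)\sum_i(v_i^{(k)}-p_i)y_i\leq\pb\cdot\yb$, as required.
\end{proof}

\begin{example}
\label{ex:twins}
The constants in \cref{thm:twins,thm:revenue} are best possible, even without costs. With one good and $k$ bidders who have value $1$ and unlimited budgets, equal shares at price $1-1/k$ form a Nash outcome by \cref{lem:construct}.

For finite budgets, take two goods at prices $(1,1)$, and $k$ bidders with $B=1+3\delta$, where $\delta>0$. Bidder $1$ receives $(2\delta,1)$, each other bidder receives $(\delta,1+2\delta)$, and these bundles sum to the supply. Let $v_2\coloneqq s_2/(s_2-1)<k/(k-1)$ and $v_1\coloneqq v_2(k+1)/k$. \Cref{lem:construct} applies, with $\gamma=1$ and $\bm\mu=\vb$ for bidder $1$, and with $\gamma=v_2$ and $\bm\mu=((k+1)/k,1)$ for the others. Bidder $1$ keeps some money, although $\lambda_1=v_1$ tends to $(k+1)/(k-1)$ as $\delta\to0$.
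\end{example}

\subsection{Distance from Truthful Prices}

\begin{proposition}
\label{prop:distance}
Consider an auction without costs in which all bidders are linear and every good is valued by some bidder. Suppose each bidder belongs to a group of at least $k\geq2$ bidders with the same values and budget. Let $(\pb,\xb)$ be a Nash outcome, and $(\pb^*,\xb^*)$ a competitive equilibrium of the truthful bids. Then
\[
\sum_{i\in[n]}s_i\,|p_i-p_i^*|\leq\frac{(\pb+\pb^*)\cdot\ssb}{\sqrt{k-1}}.
\]
\end{proposition}
\begin{proof}
Fix a bidder. Let $d_i\coloneqq p_i^*x_i^*-p_ix_i$ for $i\in[n]$, and choose $d_0$ so that $\sum_{i=0}^nd_i=0$. The positive and the negative entries have the same total size $D$. One of these two classes omits money, so $D\leq\pb\cdot\xb+\pb^*\cdot\xb^*$. Options with $d_i>0$ are best options at $\pb^*$, and options with $d_i<0$ are used at $\pb$. Summing over the options with $d_i\neq0$, with $v_0\coloneqq1$, we therefore obtain
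\[
\sum_id_i\ln\frac{v_i}{p_i^*}\geq0
\qquad\text{and}\qquad
\sum_id_i\ln\frac{v_i}{p_i}\leq D\ln\frac{k+1}{k-1}\leq\frac{2D}{k-1},
\]
the latter by \cref{thm:twins}. Subtract, and sum over bidders. As the logarithmic mean is at most the arithmetic mean,
\[
2\sum_is_i\frac{(p_i^*-p_i)^2}{p_i^*+p_i}\leq\sum_is_i(p_i^*-p_i)\ln\frac{p_i^*}{p_i}\leq\frac{2(\pb+\pb^*)\cdot\ssb}{k-1}.
\]
The Cauchy--Schwarz inequality completes the proof.
\end{proof}

The order $1/\sqrt k$ cannot be improved, because small distortions can accumulate along a chain of budget-constrained bidders.

\begin{example}
\label{ex:chain}
Take $n=\lceil\sqrt{2k}\rceil+1$ goods, each with supply and price $1$, and $n+1$ groups of $k$ bidders. Group $i$ shares equally two thirds of good $i$ (if $i\leq n$) and one third of good $i-1$ (if $i\geq2$). A bidder who receives $x>0$ of a good values it at $\gamma/(1-x)$, and she values other goods at $0$. Group $1$ has $\gamma=1$ and unlimited budgets. All other bidders have $\gamma=2n$ and budgets equal to their spending. By \cref{lem:construct}, this is a Nash outcome with revenue $n$.

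Under truthful bidding, $p_1^*\geq1$ and no price exceeds $n$, so every finite budget is spent. If group $i\in\{2,\dots,n\}$ buys any of good $i-1$, then $p_i^*/p^*_{i-1}\geq(3k-1)/(3k-2)\geq1+1/(3k)$. If all these groups do so, revenue is at least $n+n(n-1)/(6k)\geq n+1/3$. Otherwise, let $i$ be the first that does not. Goods $1,\dots,i-1$ then have prices at least $1$, and goods $i,\dots,n$ receive the budgets of groups $i,\dots,n+1$, which total $n-i+4/3$. Revenue is again at least $n+1/3$. So strategic bidding loses a fraction at least $1/(3n+1)$ of it.
\end{example}

\section{Efficiency of the Auction with Costs}
\label{sec:costs}

When supply comes in steps, small deviations do not reveal how much more the auctioneer would sell at higher prices. We therefore also consider large deviations, in which a bidder raises prices to a common fraction $\tau$ of her values. We average these with the density $1/(1-\tau)$, which is familiar from first-price auctions \citep{ST2013}. This leaves an error term, for the units that rivals keep as prices rise. \Cref{lem:markup} shows that the error is covered by the bidder's gains on the units she already holds.

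\begin{lemma}
\label{lem:profit}
Let $\kappa\coloneqq1-1/e$. In a Nash outcome, the payoff $u$ of a linear bidder with an unlimited budget satisfies
\[
u\geq\sum_{i\in[n]}\bigl(\Pi_i(\kappa v_i)-\Pi_i(p_i)\bigr)^+.
\]
\end{lemma}
\begin{proof}
Here $m=1$. Goods outside $F$ contribute nothing to either side, so assume $F\neq\emptyset$. Fix $\tau\in(0,\kappa]$, let $\pi_i\coloneqq\max\{p_i,\tau v_i\}$, and apply \cref{lem:floors} with $q_i=\pi_i+\varepsilon v_i$. The ratio $q_i/p_i$ is a strictly increasing function of $\lambda_i$, so $a'(T)\geq\sum_{i\in T}(\pi_iY_i^+(\pi_i)-b_i)$ for every top set $T$.

The resulting payoff is $\sum_{i\in F}(v_i/\pi_i-1)a'_i+O(\varepsilon)$, and the coefficients $v_i/\pi_i-1=\min\{\lambda_i,1/\tau\}-1$ are monotone weights. Letting $\varepsilon\to0$ gives
\begin{equation}
\label{eq:tau}
u\geq\sum_{i\in F}\Bigl(\frac{v_i}{\pi_i}-1\Bigr)\bigl(\pi_iY_i^+(\pi_i)-b_i\bigr).
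\end{equation}

Integrate \eqref{eq:tau} against $d\tau/(1-\tau)$, which has mass $1$ on $(0,\kappa]$, and consider the term for good $i$. When $\tau\leq1/\lambda_i$, this term is at least $(\lambda_i-1)a_i$. These values of $\tau$ have mass at least $1/\lambda_i$, so they contribute at least $(1-1/\lambda_i)a_i$. If $\kappa\lambda_i>1$, the remaining values contribute
\[
\int_{1/\lambda_i}^{\kappa}\Bigl(v_iY_i^+(\tau v_i)-\frac{b_i}{\tau}\Bigr)d\tau=\Pi_i(\kappa v_i)-\Pi_i(p_i)-b_i\ln(\kappa\lambda_i).
\]

It remains to show that $\sum_{i\in G}(1-1/\lambda_i)a_i\geq\sum_{i\in G}b_i\,(\ln(\kappa\lambda_i))^+$. \Cref{lem:markup}, with the monotone weights $1-1/\lambda_i$, gives
\[
\sum_{i\in G}\Bigl(1-\frac1{\lambda_i}\Bigr)a_i\geq\sum_{i\in G}\frac{(\lambda_i-1)^2}{\lambda_i}\,b_i.
\]
Each coefficient on the right is non-negative, and
\[
\frac{(\lambda-1)^2}{\lambda}=\frac{3\lambda}4-1+\frac{(\lambda-2)^2}{4\lambda}\geq\kappa\lambda-1\geq\ln(\kappa\lambda).\qedhere
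\]
\end{proof}

\begin{theorem}
\label{thm:costs}
Suppose all bidders are linear and have unlimited budgets. For every Nash outcome $(\pb,\xb)$ of an Arctic auction with costs, and every feasible allocation $\zb$,
\[
\sum_j\vb^j\cdot\xb^j-C(\yb)\geq\Bigl(1-\frac1e\Bigr)\sum_j\vb^j\cdot\zb^j-C\Bigl(\sum_j\zb^j\Bigr).
\]
In particular, $W(\xb)\geq(1-1/e)\,W(\zb)$.
\end{theorem}
\begin{proof}
The left side is the sum of the bidders' payoffs and the profit $\sum_i\Pi_i(p_i)$. By \cref{lem:profit}, it is at least $\sum_i\Pi_i(\kappa v_i^{(1)})$. This is the maximum profit at prices $\kappa v_i^{(1)}$, so it is at least the profit from selling $\sum_j\zb^j$ at those prices, and hence at least the right side. For the last claim, add $C(\ssb)$ to both sides and use $C(\ssb)\geq C(\sum_j\zb^j)$.
\end{proof}

\begin{example}
\label{ex:monopsony}
The constant $1-1/e$ is best possible. Take one good, and one bidder with value $1$ and an unlimited budget. Let the steps end at quantities $1/e=S_1<\dots<S_K=1$, and let step $l$ have marginal cost $c_l=1-u/S_l$, where $0<u<1/e$. The bid $(c_1S_1;1)$ wins $S_1$ at price $c_1$, for a payoff of $u$. Any quantity in step $l$ is available only at a price of at least $c_l$, and so yields at most $(1-c_l)S_l=u$. This is therefore a Nash outcome.

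Its welfare is $u+C(1)$, while selling everything gives welfare $1$. As $u\to1/e$ and the later steps become fine, $C(1)\to\int_{1/e}^1(1-\frac1{ey})\,dy=1-2/e$. So the ratio tends to $1-1/e$.
\end{example}

\section{Efficiency after Removing the Costs}
\label{sec:varieties}

The bidder in \cref{ex:monopsony} withholds demand because buying a dearer step raises the price of all the cheaper ones. Cost removal breaks this link.

The \textit{variety auction} is the auction without costs constructed by \citet{BKL2026}, but now opened to the bidders. Each step $l$ of good $i$ is a variety $(i,l)$ with supply $s_{il}$. The auctioneer commits to the buyback bid $(c_{il}s_{il};c_{il}\eb^{il})$ whenever $c_{il}>0$. Bidders may submit any bids on the varieties, pay each variety's own price, and care only about their total quantity of each good. If there are no costs to remove, this is just the original auction.

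\subsection{A Guarantee for Each Bidder}

We show that, without costs, a strategic bidder does at least as well as a price-taker whose valuation is three quarters of her own. The argument allows any budget and any rival bids, including buyback bids. The quadratic inequality at its end is the one behind the bound of \citet{JT2004}.

\begin{proposition}
\label{prop:concave}
In an auction without costs, suppose $(\pb,\xb)$ is available to a bidder, is within her budget, and is at least as good for her as every other available pair. Let $\alpha\in(0,1]$. Then every bundle $\zb\leq\alpha\ssb$ with $\pb\cdot\zb\leq B$ satisfies
\[
V(\xb)-\pb\cdot\xb\geq(1-\alpha/4)\,V(\zb)-\pb\cdot\zb.
\]
\end{proposition}
\begin{proof}
Write $\kappa\coloneqq1-\alpha/4$. Since $V((1-\eta)\zb)\geq(1-\eta)V(\zb)$ for $\eta\in(0,1)$, it suffices to treat $\pb\cdot\zb<B$. Some rival bid bids on each good $i$: otherwise $x_i=s_i$, and halving $p_i$ would leave $\xb$ available at a lower payment.

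For $t\in(0,1)$, let $\xb^t\coloneqq(1-t)\xb+t\kappa\zb$. By concavity,
\begin{equation}
\label{eq:value}
V(\xb^t)\geq(1-t)V(\xb)+t\kappa V(\zb).
\end{equation}
As $\kappa<1$, we have $s_i-x_i^t>(1-t)(s_i-x_i)\geq0$ for all $i$. So the rival bids alone have a competitive equilibrium with supply $\ssb-\xb^t$, and its prices $\pb^t$ make $(\pb^t,\xb^t)$ available. Let $\rho_i\coloneqq p_i^t/p_i$, so the rivals now spend $b_i^t=\rho_ip_i(s_i-x_i^t)$ on good $i$.

We first show that $\pb^t\to\pb$ as $t\to0$. Any good with $\rho_i\geq1/(1-t)$ has $b_i^t>b_i$, so by \cref{lem:compare}(i) there are no such goods. Next fix $\eta\in(0,1)$, and suppose that $D=\{i\mid\rho_i\leq1-\eta\}$ is the same non-empty set along a sequence $t\to0$. \Cref{lem:compare}(i), with the pairs exchanged, gives $b(D)\leq b^t(D)\leq(1-\eta)b(D)+O(t)$. So $b(D)=0$, and the bidder holds the whole supply of the goods in $D$. Her payment then falls by at least $\eta\sum_{i\in D}p_is_i-O(t)$, while her value falls by at most $tV(\xb)$. This contradicts the optimality of $(\pb,\xb)$.

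Hence, for small $t$, every best option of a rival bid at $\pb^t$ is also a best option at $\pb$. Let $H=\{i\mid\rho_i\geq\rho\}$ for some $\rho>1$. By \cref{lem:compare}(i), a rival bid that spends on $H$ at $\pb^t$ now spends its whole budget on $H$ at both price vectors. So $b(H)-b^t(H)$ is the amount that the remaining rival bids spend on $H$ at $\pb$. This takes one of finitely many values, independent of $t$. Since $b_i^t\to b_i$ for all $i$, it is zero for small $t$. Taking differences, we find that $b^t(P)=b(P)$ for every \textit{pool}, that is, every non-empty set $P=\{i\mid\rho_i=\rho\}$ with $\rho>1$.

Fix a pool. Let $w\coloneqq\sum_{i\in P}p_is_i$, $\theta\coloneqq a(P)/w$ and $\zeta\coloneqq\sum_{i\in P}p_iz_i/w\leq\alpha$. The equality $b^t(P)=b(P)$ reads
\[
\rho\,\bigl(1-\theta-t(\kappa\zeta-\theta)\bigr)=1-\theta.
\]
The left side is positive, so $\theta<1$. The rise in prices on $P$ thus costs the bidder
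\[
(\rho-1)\bigl(\theta+t(\kappa\zeta-\theta)\bigr)w
=tw\,\frac{\theta(\kappa\zeta-\theta)}{1-\theta}+O(t^2)
\leq tw(1-\kappa)\zeta+O(t^2).
\]
The inequality rearranges to $\theta(\zeta-\theta)\leq\alpha\zeta/4$, which holds because $\theta(\zeta-\theta)\leq\zeta^2/4$. The error terms are uniform, as there are finitely many possible pools.

No price rises outside the pools, so
\[
\pb^t\cdot\xb^t\leq\pb\cdot\xb^t+t(1-\kappa)\,\pb\cdot\zb+O(t^2)=(1-t)\,\pb\cdot\xb+t\,\pb\cdot\zb+O(t^2).
\]
This is within her budget for small $t$. By \eqref{eq:value}, her payoff $u\coloneqq V(\xb)-\pb\cdot\xb$ therefore satisfies $u\geq(1-t)u+t(\kappa V(\zb)-\pb\cdot\zb)+O(t^2)$. Dividing by $t$ and letting $t\to0$ proves the claim.
\end{proof}

\subsection{Recovering Welfare in the Original Auction}

\begin{theorem}
\label{thm:varieties}
Suppose all bidders have concave valuations and unlimited budgets. Let $\xb$ be the allocation of goods in a Nash outcome of the variety auction. Let $\alpha\in(0,1]$, and let $\zb$ be a feasible allocation with $\zb^j\leq\alpha\sum_{j'}\zb^{j'}$ for all $j$. Then
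\[
\sum_jV^j(\xb^j)-C(\yb)\geq\Bigl(1-\frac\alpha4\Bigr)\sum_jV^j(\zb^j)-C\Bigl(\sum_j\zb^j\Bigr).
\]
In particular, $W(\xb)\geq\frac34W(\zb)$ for every feasible allocation $\zb$.
\end{theorem}
\begin{proof}
Let $\widehat\pb$ and $\cb$ list the varieties' prices and marginal costs, and let $\widehat\yb$ list the quantities sold to bidders. As in \citet[Observation~3]{BKL2026}, we have $\widehat\pb\geq\cb$, since otherwise a buyback bid demands more than the supply. And $\widehat y_{il}=s_{il}$ whenever $\widehat p_{il}>c_{il}$, since nothing is then bought back. So $\widehat\yb$ maximises $(\widehat\pb-\cb)\cdot\widehat\yb$ among feasible bundles of varieties. Also $C(\yb)\leq\cb\cdot\widehat\yb$, because $C$ fills the cheapest steps first.

Let $\widehat\zb$ be the bundle of varieties that supplies $\sum_j\zb^j$ from the cheapest steps, so $\cb\cdot\widehat\zb=C(\sum_j\zb^j)$. Divide each variety of good $i$ in this bundle among the bidders in proportion to the $z_i^j$. No bidder receives more than a fraction $\alpha$ of any variety's supply. Summing \cref{prop:concave} over bidders gives
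\[
\sum_jV^j(\xb^j)-\widehat\pb\cdot\widehat\yb\geq\Bigl(1-\frac\alpha4\Bigr)\sum_jV^j(\zb^j)-\widehat\pb\cdot\widehat\zb.
\]
Adding $(\widehat\pb-\cb)\cdot\widehat\yb\geq(\widehat\pb-\cb)\cdot\widehat\zb$ proves the first claim. For the second, take $\alpha=1$ and add $C(\ssb)$ to both sides.
\end{proof}

So the allocations of \cref{ex:monopsony} whose efficiency is close to $1-1/e$ cannot arise in the variety auction, although the two auctions are equivalent for price-takers. This compares worst-case welfare only; we make no claim that the variety auction is more profitable.

\begin{example}
\label{ex:threequarters}
The constant in \cref{thm:varieties} is best possible for every $\alpha=1/k$. Take one good without costs, with supply and price $1$. Each of $k$ large bidders receives $1/(2k)$ and has valuation $\mu\min\{x,1/k\}$, where $\mu\coloneqq2k/(2k-1)$. Each of $h$ small bidders receives $1/(2h)$ and has linear value $2h/(2h-1)$. By \cref{lem:construct}, this is a Nash outcome. As $h\to\infty$ its welfare tends to $(\mu+1)/2$, whereas sharing the good among the large bidders gives $\mu$. The limiting ratio is $1-1/(4k)$. For $k=1$ the large bidder can be taken to be linear, and this is the example of \citet{JT2004}.
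\end{example}

\end{document}
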